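# The Leading and the First Fractional Perturbation Exponents for a Class of Second-order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Muramatsu's class of second-order cone programs, with any number of cones. In this class the leading variable of each cone is absent from the equality constraints. When the costs move along a line, the optimal value has a Puiseux expansion in the step length $t$. Assuming only that the value and its initial slope are finite, we determine exactly which expansions can occur, up to and including the first fractional term. The first nonlinear exponent $p$ is a power of two. A non-integer rational $p+2\alpha>p$ can be the first fractional exponent if and only if none of the fractional parts of $2\alpha,4\alpha,8\alpha,\dots$ exceeds $\alpha$, and its coefficient is always positive. Thus, after $t^2$, the first fractional power can be $t^{10/3}$ or $t^{18/5}$, but never $t^{5/2}$ or $t^{17/5}$. With the sign reversed, the same classification holds for minimization under quadratic constraints that are jointly convex in the variables and the parameter. As a consequence, an $\ell_p$ ball of dimension at least two is a projection of a set defined by finitely many convex quadratic inequalities if and only if $p\in\{1,2,4,8,\dots,\infty\}$.

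**Key words:** Second-order Cone Programming, Sensitivity Analysis, Puiseux Series, Convex Quadratic Constraints, Doubling Map

## 1. Introduction

Muramatsu [7] extended the dictionary and the pivot of linear programming (LP) to a class of second-order cone programming (SOCP) problems. One of his aims was to solve sequences of problems with nearby data. In his class, the leading variable $u_0$ of the cone appears in the objective function but not in the equality constraints. He treats one cone and points to an extension to several.

In LP, the optimal value is piecewise linear when the costs move along a line. General SOCP is at the other extreme. Scheiderer [11] proved that every closed convex semialgebraic subset of the plane is second-order cone representable, so convexity and semialgebraicity are the only restrictions on a value function of one parameter. We ask what happens in Muramatsu's class when the number of cones is unlimited.

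The answer is arithmetic. Let $\theta(t)$ be the optimal value after a step of length $t>0$ in the costs. Assume that it is finite, has finite slope at $0$, and is not affine near $0$. Then

$$\theta(t)=\theta_0+\theta_1t-at^p+(\text{higher integer powers})+\kappa t^{p+2\alpha}+\cdots,\qquad a>0, \tag{1}$$

where the last displayed term is the first fractional one, if there is any. We prove that $p$ is a power of two, that $\kappa>0$, and that

$$\{2^j\alpha\}\le\alpha\qquad\text{for all } j\ge1, \tag{2}$$

where braces denote the fractional part. We also prove that the displayed terms of (1) are subject to no other restriction, even if all the cones are three-dimensional. No constraint qualification, nondegeneracy or second-order condition is assumed.

We call a rational $\alpha>0$ *admissible* if $2\alpha\notin\mathbb Z$ and (2) holds. No $\alpha<1/2$ is admissible, and (2) is automatic for $\alpha>1$. In between, the admissible numbers form an infinite, nowhere dense set. It contains $2/3$, $3/4$ and $4/5$, but not $3/5$ or $7/10$. In this range, (2) says that the binary expansion of $\alpha$ dominates all its shifts, a condition familiar from Parry's work on $\beta$-expansions [8].

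The closest earlier results that we know are error bounds. Wang and Pang [14] proved a Hölder error bound with exponent $2^{-d}$ for convex quadratic inequalities, where $d$ is a degree of singularity. Sturm [13] proved one for linear matrix inequalities. Such bounds are one-sided and do not determine the actual exponents: linear matrix inequalities realize every rational growth order greater than one (see Ben-Tal and Nemirovski [1]). The sensitivity theory of Bonnans and Shapiro [4] and Bonnans and Ramírez [3] treats first- and second-order behavior under regularity conditions. Del Pia and Poskin [5] characterize the sets representable with one convex quadratic inequality. We know of no earlier determination of the possible exponents for several inequalities, and no earlier restriction on the fractional terms.

Our tool is an identity that expresses the gap between a value function and its tangent as a weighted sum of squares. It is a form of the slack factorization of Gouveia, Parrilo and Thomas [6]. Scheiderer [11, 12] uses related identities for general SOCP, and our way of absorbing mixed products into squares also appears in [12, Lemma 3.12]. His weights may depend on both the point of tangency and the point of evaluation. Ours depend only on the former, and this is the source of the restrictions.

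Section 2 derives the identity. Sections 3 and 4 prove the restrictions on the leading and the fractional terms. Section 5 constructs identities with prescribed expansions, and Section 6 turns them into SOCP problems, completing the classification (Theorem 11). Section 7 treats smoothness, perturbations of the right-hand side, and $\ell_p$ norms.

The problem with $N$ cones is

$$\langle P\rangle\ \begin{cases}\text{minimize}& \boldsymbol c^T\boldsymbol x+\sum_{i=1}^N(\boldsymbol d_i^T\boldsymbol u_i+u_{i0})\\ \text{subject to}& A\boldsymbol x+\sum_{i=1}^NR_i\boldsymbol u_i=\boldsymbol b\\ &\boldsymbol x\ge\boldsymbol 0,\quad u_{i0}\ge\|\boldsymbol u_i\|\quad(i=1,\dots,N),\end{cases}$$

and its dual is

$$\langle D\rangle\ \begin{cases}\text{maximize}&\boldsymbol b^T\boldsymbol y\\ \text{subject to}&A^T\boldsymbol y\le\boldsymbol c,\quad \|\boldsymbol d_i-R_i^T\boldsymbol y\|\le1\quad(i=1,\dots,N).\end{cases}$$

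We make no rank assumption. A *cost perturbation* replaces $\boldsymbol c$ and $\boldsymbol d_i$ by $\boldsymbol c+t\boldsymbol c'$ and $\boldsymbol d_i+t\boldsymbol d_i'$.

**Notation.** Functions of $s$ or $t$ are considered on an interval $(0,\epsilon)$, which we shrink when necessary. We use two standard facts (see [2]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on a sufficiently small $(0,\epsilon)$ is given by a convergent Laurent series in some $t^{1/m}$, its *Puiseux expansion*; in particular, it has constant sign. We write

$$D_f(t,s)=f(t)-f(s)-f'(s)(t-s).$$

## 2. The Slack Identity

We first note that the class has no duality gap.

**Lemma 1.** *If $\langle P\rangle$ or $\langle D\rangle$ has a finite optimal value, then the two values are equal and $\langle D\rangle$ has an optimal solution.*

Proof: After eliminating the $u_{i0}$, the problem $\langle P\rangle$ minimizes a finite convex function under linear constraints. If its value is finite, a Kuhn–Tucker vector exists [10, Theorem 28.2], and this gives a solution of $\langle D\rangle$ with the same value.

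If $\langle D\rangle$ has a finite value, then no $\boldsymbol y$ satisfies $A^T\boldsymbol y\le\boldsymbol 0$, $R_i^T\boldsymbol y=\boldsymbol 0$ for all $i$, and $\boldsymbol b^T\boldsymbol y>0$. By Farkas' lemma, $\langle P\rangle$ is feasible. Its value is finite by weak duality, so the first case applies. □

We say that $f$ is *quadratically representable with $N$ constraints* if

$$f(t)=\min\{\eta(\boldsymbol w)\mid \tau(\boldsymbol w)=t,\ \boldsymbol w\in S\}\qquad(0<t<\epsilon),$$

where the minimum is attained, $\eta$ and $\tau$ are affine, and $S$ is defined by finitely many linear inequalities and $N$ convex quadratic inequalities. Such a function is convex and semialgebraic. If the optimal value $\theta(t)$ of a cost perturbation of $\langle P\rangle$ is finite, then $-\theta$ is of this form by Lemma 1, with $\boldsymbol w=(\boldsymbol y,t)$.

We call $f$ *normalized* if $f(t)=at^p+o(t^p)$ with $a>0$ and $p>1$. A quadratically representable function that has finite slope at $0$ and is not affine near $0$ becomes normalized after subtracting an affine function. This subtraction changes only $\eta$.

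A semialgebraic function $f$ is *factorable* if there are finitely many semialgebraic functions $\lambda_i>0$ and $\varphi_i$ such that

$$D_f(t,s)=\sum_i\lambda_i(s)\bigl(\varphi_i(t)-\varphi_i(s)\bigr)^2\qquad(0<s,t<\epsilon). \tag{3}$$

**Lemma 2.** *If $f$ is quadratically representable with $N$ constraints, then $f$ is factorable, with at most $N$ distinct functions among the $\lambda_i$.*

Proof: Write all the constraints as $q_j\le0$, where $q_j$ has quadratic part $\|L_j\boldsymbol w\|^2$. At most $N$ of the $L_j$ are nonzero. We work in the affine hull of $S$. A constraint that vanishes identically on $S$ vanishes on this hull, and we discard it. Each remaining constraint is strict at some point of $S$, and the average of these points is a Slater point.

Let $\boldsymbol w(s)$ attain $f(s)$. By convexity, it minimizes $\eta-f'(s)\tau$ over $S$. It therefore has Lagrange multipliers $\lambda_j(s)\ge0$. Choose $\boldsymbol w(s)$ and the multipliers semialgebraically. Stationarity and complementarity give

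$$\eta(\boldsymbol w)-f(s)-f'(s)(\tau(\boldsymbol w)-s)=\sum_j\lambda_j(s)\Bigl(\|L_j(\boldsymbol w-\boldsymbol w(s))\|^2-q_j(\boldsymbol w)\Bigr)$$

for all $\boldsymbol w$ in the affine hull.

Each $\lambda_j$ is either identically zero or positive on $(0,\epsilon)$. In the second case, $q_j(\boldsymbol w(t))=0$ for all $t$. Substituting $\boldsymbol w=\boldsymbol w(t)$ gives (3), where the $\varphi_i$ are the components of the vectors $L_j\boldsymbol w(t)$. □

## 3. The Leading Exponent

In this section and the next, $f$ is normalized and satisfies (3). We discard the constant $\varphi_i$, remove the $t^0$ terms from the others, and rescale so that

$$\varphi_i(t)=t^{\beta_i}+\cdots,\qquad \lambda_i(s)=l_is^{\gamma_i}+\cdots,\qquad \beta_i\neq0,\quad l_i>0.$$

Let $N$ be an upper bound on the number of distinct $\gamma_i$. By Lemma 2, we may take the number of quadratic constraints when $f$ is quadratically representable.

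Both sides of (3) are convergent Laurent series in $t^{1/m}$ and $s^{1/m}$ for some $m$, so we may compare coefficients. On the left, every exponent of $t$ is $0$, $1$, or at least $p$.

**Lemma 3.** *For every $i$, we have $\beta_i\ge1$ and $\gamma_i\ge0$.*

Proof: Suppose that some $\beta_i<1$. Among such indices, let $I$ consist of those minimizing $\gamma_i+2\beta_i$, and let $E$ be the minimum. The summands with $\beta_i\ge1$ contain only exponents of $t$ that are zero or at least one. The part of total degree $E$ in the other summands is

$$\sum_{i\in I}l_is^{\gamma_i}(t^{\beta_i}-s^{\beta_i})^2.$$

Let $\beta=\min_{i\in I}\beta_i$. If $\beta>0$, the coefficient of $t^\beta s^{E-\beta}$ is negative. If $\beta<0$, the coefficient of $t^{2\beta}s^{E-2\beta}$ is positive. Neither monomial occurs on the left of (3), a contradiction.

Now fix $t$ with $\varphi_i(t)\ne0$ and let $s\to0$. Then $D_f(t,s)\to f(t)$ and $\varphi_i(s)\to0$. All the summands of (3) are nonnegative, so $\lambda_i$ is bounded. □

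**Theorem 4.** *We have $p=2^k$ for an integer $k$ with $1\le k\le N$.*

Proof: The parts of lowest total degree on the right of (3) are nonnegative and cannot cancel. Their degree is therefore $p$. Let $W_\beta$ be the sum of the $l_i$ with $\beta_i=\beta$ and $\gamma_i+2\beta_i=p$. Taking the parts of degree $p$ and setting $s=1$, we get

$$a\bigl(t^p-1-p(t-1)\bigr)=\sum_\beta W_\beta\,(t^{2\beta}-2t^\beta+1).$$

The largest $\beta$ with $W_\beta>0$ is $p/2$. If $W_\beta>0$ and $\beta\ne1$, the coefficient of $t^\beta$ gives $W_{\beta/2}=2W_\beta>0$. Only finitely many $W_\beta$ are nonzero, so repeated halving of $p/2$ must reach $1$. Thus $p=2^k$.

Moreover, $W_{2^j}>0$ for $0\le j<k$. Hence the $k$ distinct numbers $p-2^{j+1}$ occur among the $\gamma_i$. □

The bound $k\le N$ is attained in the class $\langle D\rangle$: minimize $y_N$ subject to $y_0=t$ and $y_{j-1}^2+(y_j-1)^2\le1$ for $j=1,\dots,N$.

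The next lemma shows that a function $\varphi_i$ of low order must carry a small weight.

**Lemma 5.** *If $j\ge1$ and $\beta_i<2^j$, then $\gamma_i\ge p-2^j$.*

Proof: For $j\ge k$, this follows from Lemma 3. Let $1\le j<k$, and assume the statement for $j+1$. Put $I=\{i\mid\beta_i<2^j\}$ and suppose that

$$\gamma:=\min_{i\in I}\gamma_i<p-2^j.$$

Let $\beta$ be the least $\beta_i$ with $i\in I$ and $\gamma_i=\gamma$. Since $2\le2\beta<2^{j+1}\le p$, the monomial $t^{2\beta}s^\gamma$ does not occur on the left of (3). We compute its coefficient on the right.

The terms $\lambda_i(s)\varphi_i(s)^2$ do not contain $t$. The terms $\lambda_i(s)\varphi_i(s)\varphi_i(t)$ contribute nothing either:

- If $i\in I$, their order in $s$ exceeds $\gamma$.
- If $2^j\le\beta_i<2^{j+1}$, their order in $s$ is at least $(p-2^{j+1})+2^j>\gamma$, by the induction hypothesis.
- If $\beta_i\ge2^{j+1}$, their order in $t$ exceeds $2\beta$.

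Finally, $\lambda_i(s)\varphi_i(t)^2$ contributes $l_i$ if $(\beta_i,\gamma_i)=(\beta,\gamma)$, and nothing otherwise. The coefficient is thus positive, a contradiction. □

## 4. The Fractional Exponents

We now split (3) according to the residue classes of the exponents of $t$. The whole identity vanishes on the diagonal $t=s$, but its separate parts do not.

**Theorem 6.**

(1) *Let $m$ be a positive integer. If $f$ has an exponent outside $\frac1m\mathbb Z$, then the first such exponent has a negative coefficient.*

(2) *If $f$ has a non-integer exponent and $\omega=p+2\alpha$ is the first one, then $\alpha$ is admissible. Furthermore, the sequence $\{2^j\omega\}$, $j\ge0$, takes at most $N$ nonzero values, and $N\ge2$.*

Proof: For a class $\chi\in\mathbb Q/\frac1m\mathbb Z$, let $g^\chi$ denote the part of a Puiseux series $g$ whose exponents lie in $\chi$. Put $v_i=\varphi_i-\varphi_i^0$, so that

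$$\varphi_i(t)-\varphi_i(s)=\bigl(\varphi_i^0(t)-\varphi_i^0(s)\bigr)+\bigl(v_i(t)-v_i(s)\bigr).$$

Fix $\chi\ne0$. In (3), keep the monomials whose exponent of $t$ lies in $\chi$, and then set $t=s$. Multiplication by $\varphi_i^0(t)-\varphi_i^0(s)$ preserves the classes, and this factor vanishes at $t=s$. All terms containing it therefore disappear, and we obtain

$$f^\chi=\sum_i\lambda_i\bigl((v_i^2)^\chi-2v_iv_i^\chi\bigr). \tag{4}$$

Summing over $\chi\neq0$ gives

$$f-f^0=-\sum_i\lambda_i\bigl(v_i^2+(v_i^2)^0\bigr). \tag{5}$$

When $v_i\ne0$, write $v_i(s)=z_is^{\mu_i}+\cdots$ with $z_i\neq0$. The leading term of $v_i^2+(v_i^2)^0$ is $z_i^2s^{2\mu_i}$ or $2z_i^2s^{2\mu_i}$, so the leading terms in (5) cannot cancel. Hence $f-f^0$ has order $\min_i(\gamma_i+2\mu_i)$ and a negative leading coefficient. This proves the first statement.

Now take $m=1$ and write $f-f^0=-\kappa s^\omega+\cdots$ with $\kappa>0$. Let $H_\chi\ge0$ be the sum of $l_iz_i^2$ over the indices with $\gamma_i+2\mu_i=\omega$ and $\mu_i\in\chi$. For $\chi\ne0$, the coefficient of $s^\omega$ in (4) gives

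$$2H_\chi=\sum_{\chi':\,2\chi'=\chi}H_{\chi'}+\begin{cases}\kappa&\text{if }\omega\in\chi,\\0&\text{otherwise.}\end{cases}$$

Thus $H_\chi>0$ for the class of $\omega$. Also, $H_\chi>0$ implies $H_{2\chi}>0$ unless $2\chi=0$. Consequently, for every $j\ge0$ with $2^j\omega\notin\mathbb Z$, there is an index $i$ such that

$$\gamma_i+2\mu_i=\omega,\qquad \mu_i\equiv2^j\omega\pmod 1. \tag{6}$$

Choose the integer $h\ge0$ with $2^h\le\beta_i<2^{h+1}$. Since $\mu_i\ge\beta_i\ge2^h$, Lemma 5 yields

$$\omega\ge p+2(\mu_i-2^h)\ge p+2\{\mu_i\}=p+2\{2^{j+1}\alpha\}.$$

So $\{2^{j+1}\alpha\}\le\alpha$. This inequality is trivial when $2^j\omega\in\mathbb Z$, and hence $\alpha$ is admissible.

Distinct classes in (6) give distinct $\mu_i$, and hence distinct $\gamma_i$. This proves the bound on the number of values.

Finally, suppose that $N=1$. The proof of Theorem 4 shows that $p=2$ and that every $\gamma_i$ is zero. Then (6) with $j=0$ gives $\omega\equiv2\omega\pmod1$, which is impossible. □

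In particular, for the one-cone problem of [7], the expansion (1) is an ordinary power series.

## 5. Constructing Factorable Functions

We turn to the converse. Factorable functions are closed under sums, positive multiples, and substitutions $t\mapsto\rho t$ with $\rho>0$. The square of a positive factorable function is factorable, because

$$D_{g^2}(t,s)=(g(t)-g(s))^2+2g(s)D_g(t,s). \tag{7}$$

For a rational $\nu\ge1$, put

$$\Delta_\nu=t^\nu-s^\nu,\qquad U_\nu=s^{-\nu}\Delta_\nu,\qquad V_\nu=U_\nu-\nu U_1=s^{-\nu}D_{t^\nu}.$$

Direct expansion gives

$$V_1=0,\qquad V_{\nu+1}=V_\nu+U_1U_\nu,\qquad V_{2\nu}=U_\nu^2+2V_\nu. \tag{8}$$

Small mixed products can be absorbed into squares. Let $M$ be a finite set of rationals greater than one, let $e(\nu)\ge0$ be rational for $\nu\in M$, and put $e(1)=0$. Consider

$$\sum_{\nu\in M\cup\{1\}}\Bigl(s^{e(\nu)}\Delta_\nu^2+h_\nu(s)\Delta_1\Delta_\nu\Bigr),\qquad |h_\nu(s)|\le\frac{s^{e(\nu)}}{|M|+1}, \tag{9}$$

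with semialgebraic $h_\nu$. For $\nu\in M$, substitute

$$h_\nu\Delta_1\Delta_\nu=\tfrac12|h_\nu|\bigl((\Delta_1\pm\Delta_\nu)^2-\Delta_1^2-\Delta_\nu^2\bigr),$$

where the sign is that of $h_\nu$. For $s\le1$, all the squares then have nonnegative weights. Thus (9) has the form of the right-hand side of (3).

**Lemma 7.** *Let $G$ be a power series with leading term $at^2$, $a>0$. For every integer $n\ge2$, there is a factorable polynomial $f=G+O(t^{n+1})$.*

Proof: By scaling, assume $a=2$. Truncating a square root gives a polynomial $g$ of degree at most $n$ with $g(0)=0$ such that

$$f:=g^2+\sum_{\nu=1}^nt^{2\nu}=G+O(t^{n+1}).$$

By (7),

$$D_f=(g(t)-g(s))^2+\sum_{\nu=1}^n\Delta_\nu^2+2g(s)D_g+2\sum_{\nu=1}^ns^\nu D_{t^\nu}.$$

By (8), $D_{t^\nu}=\sum_{j=1}^{\nu-1}s^{\nu-1-j}\Delta_1\Delta_j$. The last two terms above are therefore combinations of the $\Delta_1\Delta_j$, $j<n$, with coefficients $O(s)$. Together with $\sum_\nu\Delta_\nu^2$, they have the form (9). □

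The next lemma is the only part of the construction that uses admissibility.

**Lemma 8.** *Let $\alpha$ be admissible, $\omega=2+2\alpha$, and $\kappa>0$. There is a factorable function $f=t^2-\kappa t^\omega+o(t^\omega)$.*

Proof: Replacing $f(t)$ by $\rho^{-2}f(\rho t)$ multiplies $\kappa$ by $\rho^{\omega-2}$. It thus suffices to treat one sufficiently small $\kappa$.

For $r\ge1$, write $r^\circ=1+\{r\}$, and define

$$B=\{(2^j\omega)^\circ\mid j\ge0\}\setminus\{1\},\qquad \mathcal A=\{r\ge1\mid r^\circ\in B\cup\{1\}\}.$$

The set $B\subset(1,2)$ is finite and nonempty. The set $\mathcal A$ contains $\omega$ and is closed under doubling. Admissibility says that

$$2\beta\le\omega\qquad(\beta\in B). \tag{10}$$

We first express $V_r$, for $r\in\mathcal A$, as a quadratic form in the $U_\nu$. Let $T_r$ be the sum of $U_1U_\nu$ over $\nu=r^\circ,r^\circ+1,\dots,r-1$; the sum is empty if $r<2$. By (8),

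$$V_r=T_r+V_{r^\circ},\qquad V_\beta=\tfrac12(T_{2\beta}-U_\beta^2)+\tfrac12V_{(2\beta)^\circ}\quad(\beta\in B).$$

Iterate the second equation. The remainder tends to zero because $B$ is finite and $V_1=0$. We get

$$V_r=T_r+\sum_{\beta\in B}w_{r\beta}(T_{2\beta}-U_\beta^2),\qquad w_{r\beta}=\sum_{j\ge0:\ (2^jr)^\circ=\beta}2^{-j-1}. \tag{11}$$

Notice that $w_{\omega\beta}>0$ for every $\beta\in B$.

Choose a rational $\omega'$ with $0<\omega'-\omega<\min B-1$. Let $M=\mathcal A\cap(1,\omega']$, and split it into $M_+=\{\mu\in M\mid2\mu\ge\omega'\}$ and $M_-=M\setminus M_+$. We claim that

$$f(t)=t^2-\kappa t^\omega+\sum_{\mu\in M_+}t^{2\mu}$$

is factorable. By (8),

$$D_f=\Delta_1^2-\kappa s^\omega V_\omega+\sum_{\mu\in M_+}s^{2\mu}(U_\mu^2+2V_\mu)+\sum_{\mu\in M_-}s^{\omega'}(U_\mu^2+2V_\mu-V_{2\mu}),$$

where each summand of the last sum is zero. Substitute (11) for every $V_r$ in this expression. Three kinds of terms result.

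(i) The explicit squares give $\Delta_1^2+\sum_{\mu\in M}s^{e(\mu)}\Delta_\mu^2$, where $e(\mu)=\max(0,\omega'-2\mu)$.

(ii) The squares in (11) give $\sum_{\beta\in B}\bigl(\kappa w_{\omega\beta}s^\omega+O(s^{\omega'})\bigr)U_\beta^2$. These coefficients are positive for small $s$.

(iii) The rest is a finite linear combination of terms $s^ET_r$ with $E\ge\omega$ and $r\le\omega'$. The terms coming from $-\kappa s^\omega V_\omega$ carry the factor $\kappa$, and they have $r\le E$ by (10). All the others have $r<E$.

Each term in (iii) is a sum of products $s^{E-1-\nu}\Delta_1\Delta_\nu$ with $\nu\in M\cup\{1\}$ and $\nu\le r-1$. Thus $E-1-\nu\ge0$, with equality only in terms carrying the factor $\kappa$. For $\nu\in M$, we also have

$$(E-1-\nu)-(\omega'-2\nu)\ge(\min B-1)-(\omega'-\omega)>0.$$

Hence the total coefficient of $\Delta_1\Delta_\nu$ in (iii) is at most $(C\kappa+o(1))s^{e(\nu)}$ in absolute value, with $C$ independent of $\kappa$.

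Take $\kappa$ small, and then $\epsilon$ small. Parts (i) and (iii) together have the form (9), and part (ii) is a positively weighted sum of the $\Delta_\beta^2$. So $f$ is factorable. □

## 6. The Classification

The identity (3) naturally leads to parabolic constraints, whereas $\langle D\rangle$ has only ball constraints. We bridge this gap with sums of ellipses that follow a parabola to high order.

**Lemma 9.** *For every integer $n\ge3$, there is a set $Z\subset\mathbb R^2$, the Minkowski sum of finitely many solid ellipses and the ray $\{0\}\times[0,\infty)$, such that*

$$h(\sigma):=\max_{(\xi,\zeta)\in Z}(\sigma\xi-\zeta)=\sigma^2/4+O(|\sigma|^n)\qquad(\sigma\to0).$$

*For some constant $C$, the set $Z$ contains every $(\xi,\zeta)$ with $|\xi|$ sufficiently small and $\zeta\ge\xi^2+C|\xi|^n$.*

Proof: For $r\in\mathbb R$, the maximum of $\sigma\xi-\zeta$ over the ellipse $\{(z_1,rz_1-z_2)\mid z_1^2+z_2^2\le1\}$ is $h_r(\sigma)=\sqrt{1+(\sigma-r)^2}$. We have $\int_{\mathbb R}h_r''(\sigma)\,dr=2$ for all $\sigma$. Therefore the integrable vector function

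$$J(r)=\bigl(h_r''(0),\dots,h_r^{(n-1)}(0)\bigr)$$

has integral $(2,0,\dots,0)$.

By Richter's theorem [9], the integral of an integrable function with values in a finite-dimensional space is a finite nonnegative combination of its values. Hence some finite positive combination of the $h_r$ has second derivative $\frac12+O(|\sigma|^{n-2})$. Take the corresponding Minkowski sum, translate it so that $h(0)=h'(0)=0$, and add the ray.

The maximizer for $\sigma$ is

$$\bigl(h'(\sigma),\ \sigma h'(\sigma)-h(\sigma)\bigr)=\bigl(\sigma/2+O(|\sigma|^{n-1}),\ \sigma^2/4+O(|\sigma|^n)\bigr).$$

These points form an arc $\zeta=\xi^2+O(|\xi|^n)$ in $Z$, which proves the last statement. □

**Lemma 10.** *Let $f$ be normalized and factorable, and let $L>0$. There is an instance of $\langle P\rangle$ with three-dimensional cones, and a perturbation of $\boldsymbol c$ alone, whose optimal value is $-f(t)+O(t^L)$.*

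Proof: Normalize (3) as in Section 3. By Lemma 3, $\varphi_i(s)=O(s)$ and $\lambda_i(s)=O(1)$. Choose an integer $n>\max(2L,4\max_i\beta_i)$, and let $Z$ be as in Lemma 9.

Let $\mathcal W$ be the real span of the functions $1$, $t$, $f$, $\varphi_i$ and $\varphi_i^2$. With linear functionals $\Lambda$ on $\mathcal W$ as variables, define

$$F(s)=\inf\bigl\{\Lambda(f)\ \big|\ \Lambda(1)=1,\ \Lambda(t)=s,\ (\Lambda(\varphi_i),\Lambda(\varphi_i^2))\in Z\text{ for all }i\bigr\}.$$

Membership in $Z$ is expressed by linear constraints and auxiliary vectors in the unit disc. Thus $-F(s)$ is the value of a problem $\langle D\rangle$ in which $s$ enters only $\boldsymbol c$. By Lemma 1, it suffices to prove that $F(s)=f(s)+O(s^{n/2})$.

For the lower bound, apply a feasible $\Lambda$ to (3), regarded as an identity between functions of $t$:

$$\begin{aligned}\Lambda(f)-f(s)&=\sum_i\lambda_i(s)\bigl(\Lambda(\varphi_i^2)-2\varphi_i(s)\Lambda(\varphi_i)+\varphi_i(s)^2\bigr)\\&\ge\sum_i\lambda_i(s)\bigl(\varphi_i(s)^2-h(2\varphi_i(s))\bigr)=O(s^n).\end{aligned}$$

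For the upper bound, put $\rho=s^{n/2}$ and

$$\Lambda(g)=(1-\rho)g(s)+\tfrac\rho2\bigl(g(s/2)+g(3s/2)\bigr).$$

Then $\Lambda(1)=1$, $\Lambda(t)=s$ and $\Lambda(\varphi_i)=O(s)$. The variance of $\varphi_i$ under this probability distribution satisfies

$$\Lambda(\varphi_i^2)-\Lambda(\varphi_i)^2\ge\tfrac12\rho(1-\rho)\bigl(\varphi_i(s)-\varphi_i(s/2)\bigr)^2.$$

The right-hand side has order $n/2+2\beta_i<n$ in $s$. By Lemma 9, $\Lambda$ is feasible for small $s$. Its objective value is $f(s)+O(s^{n/2})$. □

We can now state the main result.

**Theorem 11.** *Let $\omega\ge p>1$ be rational. Let $G(t)$ be a finite sum of real multiples of powers of $t$, with exponents in $[p,\omega]$ and leading term $at^p$, $a>0$. Assume that all its exponents below $\omega$ are integers, and that its coefficient of $t^\omega$ is nonzero if $\omega\notin\mathbb Z$. The following are equivalent.*

(a) *For some number of cones, some cost perturbation of an instance of $\langle P\rangle$ has optimal value $\theta_0+\theta_1t-G(t)+o(t^\omega)$, for some constants $\theta_0,\theta_1$.*

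(b) *Some quadratically representable function equals $G(t)+o(t^\omega)$.*

(c) *The number $p$ is a power of two. If $\omega\notin\mathbb Z$, then in addition the coefficient of $t^\omega$ in $G$ is negative and $(\omega-p)/2$ is admissible.*

*When these hold, the instance in* (a) *can be chosen with three-dimensional cones and with only $\boldsymbol c$ perturbed.*

Proof: Lemma 1 shows that (a) implies (b). Lemma 2 and Theorems 4 and 6 show that (b) implies (c).

Assume (c), with $p=2^k$, and put $\bar\omega=2+\omega-p$. The binomial series gives

$$G^{2/p}=G_0-\kappa t^{\bar\omega}+o(t^{\bar\omega}),$$

where $G_0$ is a polynomial with leading term $a't^2$, $a'>0$. Here $\kappa>0$ if $\omega\notin\mathbb Z$, and we take $\kappa=0$ otherwise.

If $\kappa=0$, apply Lemma 7 to $G_0$. If $\kappa>0$, apply Lemma 7 to $G_0-\frac12a't^2$, apply Lemma 8 (after scaling) to $\frac12a't^2-\kappa t^{\bar\omega}$, and add the results. In both cases we obtain a factorable function $g=G^{2/p}+o(t^{\bar\omega})$.

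By $k-1$ applications of (7), the function $g^{p/2}=G+o(t^\omega)$ is factorable. Lemma 10 with $L>\omega$ gives (a) and the final statement. □

## 7. Some Consequences

The gap below $\alpha=1/2$ gives a smoothness property.

**Corollary 12.** *Assume that the optimal value $\theta(t)$ of a cost perturbation of $\langle P\rangle$ is finite for small $t>0$ and has finite slope at $0$. Then $\theta$ extends to a $C^3$ function on $[0,\epsilon)$. No Hölder exponent for $\theta'''$ is valid for all instances.*

Proof: An admissible $\alpha$ exceeds $1/2$. By Theorems 4 and 6, every non-integer exponent of $\theta$ therefore exceeds $3$. On the other hand, $\alpha=\frac12+2^{-m}$ is admissible for every $m\ge2$. By Theorem 11, the exponent $3+2^{1-m}$ occurs. □

Perturbations of the right-hand side give the conjugate exponents.

**Corollary 13.** *Let $\theta(t)$ be the optimal value of $\langle P\rangle$ with right-hand side $\boldsymbol b+t\boldsymbol b'$. Assume that it is finite for small $t\ge0$ and is not affine near $0$. Then its first nonlinear exponent is $p/(p-1)$, where $p=2^k$ and $1\le k\le N$.*

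*If some exponent lies outside $\frac1{p-1}\mathbb Z$, the first such exponent is $(p+2\alpha)/(p-1)$ with $\alpha$ admissible, and its coefficient is positive. Every pair of an integer $k\ge1$ and an admissible $\alpha$ occurs for some number of cones.*

Proof: After eliminating the $u_{i0}$, the objective function is Lipschitz. By Hoffman's error bound for linear systems, so is $\theta$. Since $\theta$ is convex and semialgebraic, $h(t)=\theta(t)-\theta_0-\theta_1t$ is normalized for suitable $\theta_0,\theta_1$.

By Lemma 1, $h(t)$ is the attained maximum of $t\tau-\eta$ over the dual feasible set, where $\tau=\boldsymbol b'^T\boldsymbol y-\theta_1$ and $\eta=\theta_0-\boldsymbol b^T\boldsymbol y$. A maximizer has $\tau=h'(t)$, and it minimizes $\eta$ for this value of $\tau$. Hence the Legendre transform $f$ of $h$ near $0$ is normalized and quadratically representable with $N$ constraints. Its leading exponent is $p=2^k$ with $1\le k\le N$, so that of $h$ is $p/(p-1)$.

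Let $f^0$ be the part of $f$ with integer exponents, and let $h^0$ be its Legendre transform near $0$. By the inverse function theorem, $h^0$ is a power series in $t^{1/(p-1)}$. If $\xi_0$ and $\xi_1$ are the maximizers defining $h^0(t)$ and $h(t)$, then

$$(f^0-f)(\xi_0)\le h(t)-h^0(t)\le(f^0-f)(\xi_1).$$

Both maximizers are asymptotic to the same positive multiple of $t^{1/(p-1)}$. The second statement now follows from Theorem 6.

For the converse, take a dual problem supplied by Lemma 10 in the proof of Theorem 11. Treat its parameter as an additional variable $\xi\in[0,\epsilon]$, and add $t\xi$ to its objective. This perturbs the right-hand side of the corresponding primal problem, and the new optimal value is the required Legendre transform. □

All $\ell_p$ balls with rational $p\ge1$ are second-order cone representable [1]. Convex quadratic inequalities represent far fewer, however many auxiliary variables are used.

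**Corollary 14.** *Let $n\ge2$ and $1\le p\le\infty$. The unit $\ell_p$ ball of $\mathbb R^n$ is a projection of a set defined by finitely many convex quadratic inequalities if and only if $p\in\{1,2,4,8,\dots,\infty\}$.*

*Furthermore, let $1<q<\infty$, and suppose that $\|\boldsymbol z\|_q$ is the optimal value of an instance of $\langle P\rangle$ whose right-hand side depends affinely on $\boldsymbol z\in\mathbb R^n$. Then $q=2^k/(2^k-1)$ for some integer $k\ge1$.*

Proof: Let $1<p<\infty$. Minimizing $1+z_2$ over the ball subject to $z_1=t$ gives $1-(1-t^p)^{1/p}=t^p/p+o(t^p)$. If the ball is such a projection, Lemma 2 and Theorem 4 give $p=2^k$.

Conversely, the balls with $p=1$ and $p=\infty$ are polytopes. For $p=2^k$, use the constraints $w_{i0}=z_i$, $w_{i,j-1}^2\le w_{ij}$ for $1\le j\le k$, and $\sum_iw_{ik}\le1$.

The last statement follows from Corollary 13 along $\boldsymbol z=(1,t,0,\dots,0)$. □

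## 8. Concluding Remarks

Keeping the variables $u_{i0}$ out of the equality constraints restricts the optimal value in a way that additional cones cannot remove. The function $t^2+t^{7/2}$ is second-order cone representable near $0$, but it is not quadratically representable, because of its sign. The function $t^2-t^{17/5}$ fails because of its exponent. By contrast, $t^2-t^{7/2}$ and $t^2-t^{18/5}$ both begin the expansions of quadratically representable functions.

The classification stops at the first fractional term. Theorem 6 also fixes the sign of each later term that enlarges the common denominator of the exponents, but we have not determined which sequences of such exponents occur. Nor have we found the least number of cones needed for a given fractional exponent. Theorem 6 bounds it below by the number of nonzero points in the doubling orbit of the exponent, while our construction uses more.

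## References

[1] A. Ben-Tal and A. Nemirovski: *Lectures on Modern Convex Optimization*, SIAM, Philadelphia (2001).

[2] J. Bochnak, M. Coste and M.-F. Roy: *Real Algebraic Geometry*, Springer, Berlin (1998).

[3] J. F. Bonnans and H. Ramírez C.: "Perturbation analysis of second-order cone programming problems", *Mathematical Programming*, Vol. 104, pp. 205–227 (2005).

[4] J. F. Bonnans and A. Shapiro: *Perturbation Analysis of Optimization Problems*, Springer, New York (2000).

[5] A. Del Pia and J. Poskin: "Characterizations of mixed binary convex quadratic representable sets", *Mathematical Programming*, Vol. 177, pp. 371–394 (2019).

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas: "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research*, Vol. 38, pp. 248–264 (2013).

[7] M. Muramatsu: "A pivoting procedure for a class of second-order cone programming", Technical Report CS-03-02, The University of Electro-Communications (2003, revised 2004).

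[8] W. Parry: "On the $\beta$-expansions of real numbers", *Acta Mathematica Academiae Scientiarum Hungaricae*, Vol. 11, pp. 401–416 (1960).

[9] H. Richter: "Parameterfreie Abschätzung und Realisierung von Erwartungswerten", *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, Vol. 3, pp. 147–162 (1957).

[10] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[11] C. Scheiderer: "Second-order cone representation for convex sets in the plane", *SIAM Journal on Applied Algebra and Geometry*, Vol. 5, pp. 114–139 (2021).

[12] C. Scheiderer: "Smooth hyperbolicity cones are second-order cone representable", arXiv:2509.17121 (2025).

[13] J. F. Sturm: "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization*, Vol. 10, pp. 1228–1248 (2000).

[14] T. Wang and J.-S. Pang: "Global error bounds for convex quadratic inequality systems", *Optimization*, Vol. 31, pp. 1–12 (1994).
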